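# How Many Hypotheses Does an Active Learner Need to See? Tight Bounds for Version Space Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A version space is often too large to compute, so active learners and diagnosis systems choose each query from a small number $k$ of consistent hypotheses. We determine what this restriction costs. Suppose there are $m$ hypotheses, which may be incomplete and have any prior, and between $m$ and $m^{O(1)}$ queries. If the $k$ hypotheses are drawn at random, the best achievable ratio to the expected cost of an optimal decision tree is $\Theta(1+\log m/\log k)$, for every $k\ge2$. In particular, two hypotheses per query give ratio $O(\log m)$, and a simple learner attains it. This is the order achieved by the best polynomial-time algorithms that know the whole instance. Two common design choices rule out such a guarantee. A learner that sees the $k$ most probable hypotheses has ratio $\Omega(m/(k\log m))$. A learner that applies a query selection measure to $k$ random hypotheses has ratio $\Omega(m^{1-\varepsilon}/k)$.

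## 1 INTRODUCTION

In *active learning* a learner identifies an unknown target hypothesis by putting queries to an oracle. The hypotheses that agree with all answers so far form the *version space*. In applications such as model-based diagnosis [6], hypotheses can be *incomplete*: they predict the answers to some queries only. The version space is also expensive to compute there. Systems therefore work with a small subset $V$ of it, commonly its most probable members [5].

Rodler [14] formalizes this kind of search. An update operator supplies $V$, and a *query selection measure (QSM)* rates each query by how it partitions $V$. He compares many QSMs by their discrimination power, and notes that the comparison does not determine how many queries they need. Later experiments ask how the size of $V$ and the way it is sampled affect that number [15, 16]. We answer the worst-case form of the question: how close to an optimal decision tree can a learner get if it sees only $k$ hypotheses per query?

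The known approximation guarantees use the entire version space. For $m$ complete hypotheses, greedy splitting has ratio $O(\log(1/p_{\min}))$, where $p_{\min}$ is the least prior probability [4]. Ratio $O(\log m)$ is achievable for every prior [9, 20], and ratio $o(\log m)$ is NP-hard to achieve [2]. For incomplete hypotheses, Jia et al. [10] obtain $O(\log m+\min\{r,c\})$, where $r$ and $c$ bound the missing predictions per row and column of the prediction matrix. They treat very sparse matrices separately.

Query by committee [7, 17, 19] does work with sampled pairs of hypotheses. However, it may draw many pairs per query, and its guarantees depend on properties of the hypothesis class and the query distribution. The closest result to ours is the logarithmic ratio of Gupta, Kehne and Levin [8] for random-order set cover. Covering corresponds to verifying a target whose answers are already known, so the optimum there is a fixed set. Here the optimum is an adaptive tree, most of which the learner will never have seen.

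**Contributions.** For pools of $n$ queries we

1. give a learner with ratio $O(\log(mn))$ that uses two random hypotheses and $O(n)$ operations per query,
2. improve the ratio to $O(1+\log_k m+(\log n)/\sqrt k)$ with $k$ random hypotheses and unrestricted computation,
3. prove an unconditional lower bound that matches for polynomial pools and every $k$, and
4. show that best-first subsets and QSMs can each be exponentially worse.

The upper bounds hold for all priors and for incomplete hypotheses. The lower bounds need only complete ones.

*Table 1: Worst-case ratios for pools of polynomial size.*

| Hypotheses seen per query | Selection rule | Ratio | Result |
|---|---|---|---|
| $k$ most probable | any | $\Omega(m/(k\log m))$ | Prop. 8 |
| $k$ random | any QSM | $\Omega(m^{1-\varepsilon}/k)$ | Prop. 9 |
| 2 random | DUEL | $O(\log m)$ | Thm. 2 |
| $k$ random | best possible | $\Theta(1+\log_k m)$ | Thm. 1 |

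Several ingredients come from earlier work. Weight doubling goes back to Clarkson [3], and the alternative "learn or make progress" is from [8]. Exponential weights driven by a sampled rival hypothesis appear in linear bandits [11]. For large $k$ we use an entropy-regularized policy update [13] and a PAC-Bayesian change of measure [12]. The hard instances adapt the nested sets of online set cover [1] and the hidden linear structure of Simon's problem [18]. The main new step is to charge all learning to the *single path* that the target takes through the optimal tree.

## 2 PRELIMINARIES

An *instance* consists of a set $\mathcal H$ of between $2$ and $m$ hypotheses, a strictly positive prior $p$ on $\mathcal H$, and a pool $\mathcal U$ of $n$ queries. Each hypothesis $h$ has a prediction $h(Q)\in\{0,1,*\}$ for each query $Q$, where $*$ means that it predicts nothing. A query thus partitions any set of hypotheses into three parts. We assume that any two hypotheses predict opposite answers on some query.

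We use the probability model of [6, 14]. The target $h^*$ is drawn from $p$. The *oracle* is a function $ans:\mathcal U\to\{0,1\}$. It agrees with $h^*$ wherever $h^*$ makes a prediction, and its other values are independent fair bits, fixed once. An answer *refutes* the hypotheses that predict the opposite answer. The version space $\mathcal V$ is the set of unrefuted hypotheses, and a session ends when $|\mathcal V|=1$.

Fix a decision tree $\mathcal T$ that knows the instance and ends the session with the least expected number of queries. Let $D$ be the length of the oracle's path in $\mathcal T$, and let $P^*$ be the set of queries on that path. We write $\mathrm{OPT}=\mathbb E D\ge1$.

At any time, $\mu$ denotes the posterior distribution of $h^*$, and $\nu$ denotes the uniform distribution on $\mathcal V$.

**Definition 1.** A *learner* knows $k$, $m$ and the names of the $n$ queries, but neither $\mathcal H$ nor $p$. In each round it receives a list $V$ of at most $k$ hypotheses, with their predictions on all queries. It then asks one query. Repeated queries are allowed and are charged.

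- The *random operator* supplies $k$ independent draws, each from $\mu$ or from $\nu$ as the learner chooses.
- The *best-first operator* supplies the $k$ most probable members of $\mathcal V$.

For complete hypotheses and a uniform prior, $\mu=\nu$. In general, uniform draws serve to expose improbable hypotheses, which must be refuted too.

**Definition 2.** Let $T$ be the number of rounds in a session. The *ratio* of a learner is the supremum of $\mathbb E T/\mathrm{OPT}$ over all instances. We write $R(k,m,n)$ for the infimum of this ratio over all randomized learners that use the random operator.

The *past* is everything the learner has seen or generated so far. Given the answered queries, the rest of the past is independent of $(h^*,ans)$. A learner is therefore a randomized decision tree, and its ratio is at least $1$.

**Example.** Consider the following instance.

| | $Q_1$ | $Q_2$ | $Q_3$ | $p$ |
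|---|---|---|---|---|
| $h_1$ | 1 | $*$ | 1 | 1/2 |
| $h_2$ | 0 | 1 | $*$ | 1/4 |
| $h_3$ | 0 | 0 | $*$ | 1/4 |

An optimal tree asks $Q_1$ and, after answer $0$, asks $Q_2$. So $\mathrm{OPT}=3/2$. If $Q_3$ is asked first and answered $1$, nothing is refuted, but $\mu$ becomes $(2/3,1/6,1/6)$. ∎

We use three standard inequalities. If $X$ is a sum of independent $[0,1]$-valued variables, the Chernoff bounds give

$$\Pr(X\ge a)\le 2^{-a}\ \text{ if }\ \mathbb EX\le a/6,\qquad \Pr(X<a/2)\le e^{-a/8}\ \text{ if }\ \mathbb EX\ge a. \tag{1}$$

For distributions $P,P'$, an event $S$ and $\lambda\ge0$, the Donsker–Varadhan inequality and $\ln(1+z)\le z$ give

$$\lambda P(S)\le \mathrm{KL}(P\|P')+e^{\lambda}P'(S). \tag{2}$$

Entropy $H$ and divergence $\mathrm{KL}$ use natural logarithms. We make no attempt to optimize constants.

## 3 ANALYSIS OF QUERY SELECTION FROM FEW HYPOTHESES

In this section we prove the following theorem, and then examine the best-first operator and QSMs.

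**Theorem 1.** *There are absolute constants $c,C>0$ such that for all $k,m,n\ge2$,*

$$c\,\bigl(1+\log_k\min\{m,n\}\bigr)\ \le\ R(k,m,n)\ \le\ C\Bigl(1+\log_k m+\frac{\ln n}{\sqrt k}\Bigr).$$

Since $\ln k\le\sqrt k$, the last term is at most $\log_k n$. Hence $R(k,m,n)=\Theta(1+\log_k m)$ whenever $m\le n\le m^{O(1)}$.

**Relevant Definitions and Properties.** We measure progress by the potential

$$\Phi=H(\mu)+\ln|\mathcal V|\in[0,\,2\ln m].$$

**Proposition 1.** *Condition on the past, and let primes denote values after further queries.*

*(a) After any bounded adaptive sequence of queries, $\mathbb E[H(\mu)-H(\mu')]=\mathbb E\,\mathrm{KL}(\mu'\|\mu)\ge0$.*

*(b) If a single query refutes the random set $Z$, then $\mathbb E[\Phi-\Phi']\ge\mathbb E[\mu(Z)+\nu(Z)]$.*

*Proof.* Part (a) follows from $\mathbb E\mu'=\mu$. In (b), $\mu'$ vanishes on $Z$, so $\mathrm{KL}(\mu'\|\mu)\ge-\ln(1-\mu(Z))\ge\mu(Z)$. Also $\ln|\mathcal V|-\ln|\mathcal V'|=-\ln(1-\nu(Z))\ge\nu(Z)$. ∎

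For an unasked query, the right side of (b) is $\mathsf{EMCa}+\mathsf{EMCb}/|\mathcal V|$. These are the two expected model change measures of [14], evaluated on the full version space.

Our learners do not know $\mathrm{OPT}$, so they work in epochs of doubling length.

**Proposition 2.** *Suppose a learner runs epochs $d=1,2,4,\dots$, where epoch $d$ lasts $dL$ rounds unless the session ends. Let $A_d$ be the number of rounds played in epoch $d$. If*

$$\mathbb EA_d\le \tfrac14\,dL\Pr(A_d>0)+\alpha\,dL\Pr(D>d) \tag{3}$$

*for every $d$, then $\mathbb E\sum_dA_d\le(4\alpha+1)L\cdot\mathrm{OPT}$.*

*Proof.* For $d\ge2$, the event $A_d>0$ implies $A_{d/2}=dL/2$. The first term in (3) is then at most $\frac12\mathbb EA_{d/2}$. The powers of two below $D$ sum to less than $2D$. So every partial sum $S$ of $\sum_d\mathbb EA_d$ satisfies $S\le L/4+S/2+2\alpha L\cdot\mathrm{OPT}$. The claim follows because $\mathrm{OPT}\ge1$. ∎

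**Two Hypotheses Suffice.** For $h,g\in\mathcal V$, let

$$K(h,g)=\{Q\text{ not yet asked}:\ g(Q)\notin\{*,h(Q)\}\}.$$

These are the queries that could refute $g$ if $h$ were the target.

The learner DUEL uses epochs with $L=\lceil24\log_2(m^2n)\rceil$. It starts each epoch with weights $w(Q)=1$ for all $Q$. Write $W$ for the total weight. Each round has three steps.

1. Draw $h$ from $\mu$. Toss a fair coin, and accordingly draw $g$ from $\mu$ or from $\nu$. Put $K=K(h,g)$.
2. Ask a query $Q$, chosen independently with probability $w(Q)/W$.
3. Double the weight of every query in $K$.

The sampled pair thus influences later queries only.

**Example (cont'd).** Initially $K(h_1,h_2)=\{Q_1,Q_2\}$ and $K(h_2,h_1)=\{Q_1,Q_3\}$. So $Q_3$ can gain weight although no two hypotheses predict opposite answers on it. ∎

**Proposition 3.** *Given any past with $|\mathcal V|\ge2$, the set $K$ meets $P^*$ with probability at least $1/6$.*

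*Proof.* Let $\kappa=\sum_f\mu(f)^2$.

Suppose first that $g$ is drawn from $\nu$. With probability at least $\kappa/2$ we have $h=h^*\ne g$. In that case some $Q\in P^*$ refutes $g$. This query is unasked because $g\in\mathcal V$. It satisfies $g(Q)=1-ans(Q)$ and $h(Q)\in\{ans(Q),*\}$, so $Q\in K$.

Now suppose that $g$ is drawn from $\mu$. Let $z$ assign the known answers to the asked queries and independent fair bits to the others. For $f\in\mathcal V$, let $f^z$ be $f$ with each $*$ replaced by the value of $z$. Given the past, we may take $ans=(h^*)^z$, where $h^*,h,g$ are independent draws from $\mu$ and are independent of $z$.

Run $\mathcal T$ on the three completed hypotheses. The run on $f^z$ identifies $f$. With probability at least $1-\kappa$ the three hypotheses are not all equal, and then there is a first node at which the three paths separate. This node lies on the oracle's path, and two of the three pairs of completions disagree on its query. The three hypotheses are exchangeable. Hence $h^z$ and $g^z$ disagree on some $Q\in P^*$ with probability at least $\frac23(1-\kappa)$.

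Such a $Q$ is unasked and has $h(Q)\ne g(Q)$, so it lies in $K(h,g)\cup K(g,h)$. By symmetry, $K(h,g)$ meets $P^*$ with probability at least $(1-\kappa)/3$.

Averaging the two cases gives $\frac12\bigl(\frac\kappa2+\frac{1-\kappa}3\bigr)\ge\frac16$. ∎

**Theorem 2.** *On every instance, DUEL satisfies $\mathbb ET\le25\lceil24\log_2(m^2n)\rceil\cdot\mathrm{OPT}$.*

*Proof.* Condition on the past of a round, and let $\gamma(Q)=\Pr(Q\in K)$. If $Q$ is unasked and $g(Q)\notin\{*,h^*(Q)\}$, then $ans(Q)$ refutes $g$ with probability at least $1/2$. The pairs $(h,g)$ and $(h^*,g)$ have the same law, so $ans(Q)$ refutes $g$ with probability at least $\gamma(Q)/2$.

This probability equals $\frac12\mathbb E[\mu(Z)+\nu(Z)]$, where $Z$ is the set that $ans(Q)$ refutes. By Prop. 1(b), asking $Q$ lowers $\Phi$ by at least $\gamma(Q)$ in expectation. Therefore

$$\mathbb E\ln\frac{W'}{W}\le\mathbb E\frac{w(K)}W=\sum_Q\frac{w(Q)}W\gamma(Q)\le\mathbb E[\Phi-\Phi'].$$

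Sum this over an epoch $d$. Given that the epoch starts, its final total weight satisfies $\mathbb E\log_2W_{\rm end}\le\log_2(m^2n)$.

Let $N$ count the rounds of the epoch in which $K$ meets $P^*$. If $D\le d$, some query in $P^*$ was doubled at least $N/d$ times, so $N\le d\log_2W_{\rm end}$. In any case $N\le dL$. By Prop. 3,

$$\mathbb EA_d\le6\,\mathbb EN\le6d\log_2(m^2n)\Pr(A_d>0)+6dL\Pr(D>d).$$

This gives (3) with $\alpha=6$. ∎

**Exploiting Larger Samples.** Theorem 2 gives the upper bound of Theorem 1 for $k<2^{26}$. From now on let $k\ge2^{26}$. To gain a factor $\log k$, the learner keeps a whole adaptive policy in place of weights on single queries. Put

$$r=\sqrt k,\qquad \Lambda=1+16\log_km+\frac{1536\ln n}{r},\qquad B=\lceil8\Lambda\rceil .$$

The learner first asks an arbitrary query. It then runs epochs $d=1,2,4,\dots$, each made of $B$ *blocks* of $3d$ rounds. Within epoch $d$, let

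$$s=kd,\qquad \Delta=\frac{s}{32r}=\frac{dr}{32}\ge256d,\qquad j=\lfloor4\Delta\rfloor .$$

A *node* $u$ is a sequence of at most $d$ query–answer pairs. We write $\emptyset$ for the empty sequence and $uQa$ for $u$ extended by $(Q,a)$. A *policy* $x$ specifies a distribution $x_u$ on $\mathcal U$ for every node with $|u|<d$. Let $x(u)$ be the product of the probabilities that $x$ assigns to the successive queries of $u$.

At the start of a block, define for $h\in\mathcal V$

$$\ell_h(u)=\Pr(ans\text{ agrees with }u\mid\text{past},\ h^*=h),\qquad \ell(u)=\sum_h\mu(h)\ell_h(u).$$

A run of $x$ reaches $u$ with probability $x(u)\ell(u)$. The learner can compute $\ell_h(u)$ for any $h$ it sees. The value is $0$ if $u$ contradicts itself, $h$, or a known answer. Otherwise it is $2^{-i}$, where $i$ counts the distinct unasked queries of $u$ on which $h$ predicts nothing.

Each epoch starts with every $x_u$ uniform. A block has four steps.

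**Step 1 (sample).** Repeat the first query of the session for $2d$ rounds, which leaves $\mu$ and $\nu$ unchanged. Collect $s$ draws $h_1,\dots,h_s$ from $\mu$ and $s$ draws from $\nu$.

**Step 2 (estimate).** Let $\hat\ell(u)$ be $1/s$ times the sum of the $s-j$ smallest values among $\ell_{h_1}(u),\dots,\ell_{h_s}(u)$. Call a node $u$ of length $d$ *open* if two distinct hypotheses $g$ among the draws from $\nu$ have $\ell_g(u)>0$.

**Step 3 (plan).** Define numbers $F(u)$ and a policy $y$ by backward induction. For $|u|=d$, let $F(u)=\Delta\hat\ell(u)$ if $u$ is open, and $F(u)=0$ otherwise. For $|u|<d$ with $\hat\ell(u)>0$, let

$$y_u(Q)=x_u(Q)\exp\frac{F(u)-F(uQ0)-F(uQ1)}{\hat\ell(u)},$$

where $F(u)$ is the unique number that makes $y_u$ a distribution. If $\hat\ell(u)=0$, let $F(u)=0$ and $y_u=x_u$.

**Step 4 (act).** Run $y$ from $\emptyset$ for $d$ rounds. Then replace every $x_u$ by $(x_u+y_u)/2$.

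If the session ends inside a block, we complete the block for the purpose of analysis.

If $\hat\ell(u)=0$, then $\hat\ell$ and $F$ vanish on all extensions of $u$. So in all cases

$$\hat\ell(u)\ln\frac{y_u(Q)}{x_u(Q)}=F(u)-F(uQ0)-F(uQ1).$$

For any policy $\pi$, multiply this by $\pi(u)\pi_u(Q)$ and sum over $u$ and $Q$. The right side telescopes, which gives

$$F(\emptyset)=\sum_{|u|<d}\pi(u)\hat\ell(u)\sum_Q\pi_u(Q)\ln\frac{y_u(Q)}{x_u(Q)}+\sum_{|u|=d}\pi(u)F(u). \tag{4}$$

We apply (4) twice. With $\pi=y$, it shows that a small $F(\emptyset)$ makes progress likely. With $\pi$ the optimal tree, it shows that a large $F(\emptyset)$ moves $x$ towards the oracle's path.

**Definition 3.** Let $u$ be a node with $\ell(u)>0$.

- It is *informative* if the hypotheses with $\ell_h(u)>r\ell(u)$ contribute more than half of the sum defining $\ell(u)$.
- It is *wide* if $|u|=d$ and at least $\max\{2,|\mathcal V|/r\}$ members $h$ of $\mathcal V$ have $\ell_h(u)>0$.
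- It is *misjudged* if it is not informative and $\hat\ell(u)<\ell(u)/8$, or if it is wide but not open.

A block *stalls* if its run visits no informative node and ends in a wide node.

**Proposition 4.** *Fix the past and a node $u$. Over the draws of Step 1,*

*(a) $\Pr(\hat\ell(u)>6\ell(u))\le2^{-j}$, and*

*(b) $\Pr(u\text{ is misjudged})\le3e^{-2\Delta}$.*

*Proof.* Both claims are trivial if $\ell(u)=0$, so assume $\ell(u)>0$.

(a) Let $\theta=6s\ell(u)/j$ and $X=\sum_i\min\{\ell_{h_i}(u)/\theta,1\}$. Then $\mathbb EX\le j/6$. By (1), $X<j$ except with probability $2^{-j}$. If $X<j$, fewer than $j$ values reach $\theta$, and Step 2 discards all of them. Hence $s\hat\ell(u)\le\theta X<6s\ell(u)$.

(b) Suppose $u$ is not informative. Then $Y=\sum_i\min\{\ell_{h_i}(u)/(r\ell(u)),1\}$ has mean at least $s/(2r)$. By (1), $Y\ge s/(4r)$ except with probability $e^{-s/(16r)}=e^{-2\Delta}$. Since $j\le s/(8r)$, we then have

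$$s\hat\ell(u)\ge r\ell(u)(Y-j)\ge s\ell(u)/8.$$

Suppose $u$ is wide. Split the hypotheses with $\ell_h(u)>0$ into two parts, each of $\nu$-mass at least $1/(3r)$. The node is open unless the draws miss one part. This has probability at most $2e^{-s/(3r)}\le2e^{-2\Delta}$. ∎

Let $x^*$ be the deterministic policy that follows $\mathcal T$ for $d$ steps, repeating a fixed query once $\mathcal T$ has stopped. Write $Q_u^*$ for its query at $u$. Let $u_0^*,\dots,u_d^*$ be the oracle's path under $x^*$. This path is the same in all blocks of an epoch. With $\ln^+=\max\{\ln,0\}$, define the *gain* of a block as

$$G=\sum_{u\in\{u_0^*,\dots,u_{d-1}^*\}}\ln^+\frac{y_u(Q^*_u)}{x_u(Q^*_u)}.$$

**Proposition 5.** *Given the past at the start of a block,*

$$\Pr(\text{the block stalls})\le\frac{48}{\Delta}\,\mathbb EG+48\Pr(D>d)+\frac14 .$$

*Proof.* First fix the draws. For $\pi=y$, identity (4) reads $F(\emptyset)=F_1+F_2$, where

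$$F_1=\sum_{|u|<d}y(u)\hat\ell(u)\,\mathrm{KL}(y_u\|x_u),\qquad F_2=\Delta\sum_{u\text{ open}}y(u)\hat\ell(u).$$

Stop a run at its first node that is informative, misjudged, or of length $d$. Let $P_y$ and $P_x$ be the laws of the stopping node under $y$ and $x$. Every node passed without stopping has $\ell(u)\le8\hat\ell(u)$. By the chain rule,

$$\mathrm{KL}(P_y\|P_x)=\sum_{u\text{ passed}}y(u)\ell(u)\,\mathrm{KL}(y_u\|x_u)\le8F_1.$$

Let $S$ be the set of misjudged nodes. By (2), $\Delta P_y(S)\le8F_1+e^\Delta P_x(S)$. A stalling run that does not stop in $S$ ends in an open node with $\ell(u)\le8\hat\ell(u)$. Such nodes have total probability at most $8F_2/\Delta$. Hence

$$\Pr(\text{stall}\mid\text{draws})\le\frac{8F(\emptyset)+e^\Delta P_x(S)}{\Delta}. \tag{5}$$

The policy $x$ does not depend on the current draws, and $\sum_ux(u)\ell(u)=d+1$. So Prop. 4(b) gives $\mathbb EP_x(S)\le3(d+1)e^{-2\Delta}$.

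Next, fewer than $2^{d+1}$ nodes have $x^*(u)=1$. By Prop. 4(a), all of them satisfy $\hat\ell(u)\le6\ell(u)$, except with probability $2^{d+1-j}$. The oracle is independent of the draws, and its path under $x^*$ visits such a node with probability $\ell(u)$. If $u_d^*$ is open, two hypotheses are consistent with it, so $D>d$. Outside the exceptional event, (4) with $\pi=x^*$ therefore gives

$$F(\emptyset)\le6\,\mathbb E[G\mid\text{draws}]+6\Delta\Pr(D>d).$$

Insert this in (5) and average over the draws. The error terms sum to at most $2^{d+1-j}+3(d+1)e^{-\Delta}/\Delta$. This is below $1/4$ because $\Delta\ge256d$. ∎

*Proof of the upper bound in Theorem 1.* Let $b$ be the number of blocks started in epoch $d$.

We first count the blocks that do not stall. Such a block ends the session, or shrinks $\mathcal V$ by a factor greater than $r$, or visits an informative node.

At an informative node $u$, the set $\{h:\ell_h(u)>r\ell(u)\}$ has mass at most $1/r$ under $\mu$. It has mass above $1/2$ under the posterior at $u$. By (2) with $\lambda=\ln r$, that posterior has divergence at least $\frac12\ln r-1\ge\frac14\ln r$ from $\mu$.

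Apply Prop. 1(a) up to the first informative node (or the end of the run), and again after it. It follows that the expected drop of $\Phi$ in the block is at least $\frac14\ln r$ times the probability that one of the last two cases occurs. Given that the epoch starts, the expected number of non-stalling blocks is thus at most

$$1+\frac{8\ln m}{\ln r}=1+16\log_km.$$

Next we bound the gains. The quantity $\ln x(u_d^*)$ starts at $-d\ln n$ and never exceeds $0$. Since $(x_u+y_u)/2\ge\max\{x_u,y_u\}/2$, each block increases it by at least $G-d\ln2$. So the gains of the epoch sum to at most $d\ln n+bd\ln2$.

Now sum Prop. 5 over the blocks that start, and add the non-stalling blocks. Since $48d/\Delta=1536/r$,

$$\mathbb Eb\le\Lambda\Pr(A_d>0)+\Bigl(\frac14+\frac{48d\ln2}{\Delta}\Bigr)\mathbb Eb+48B\Pr(D>d).$$

The coefficient of $\mathbb Eb$ on the right is at most $1/2$. Also $A_d\le3db$ and $2\Lambda\le B/4$. Hence (3) holds with $L=3B$ and $\alpha=96$. Prop. 2 gives $\mathbb ET\le1+385\cdot3B\cdot\mathrm{OPT}=O(\Lambda)\cdot\mathrm{OPT}$. ∎

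**Optimality of the Bound.** Let $M=\min\{m,n\}$. The next two constructions use at most $M$ hypotheses and $M$ queries. The pool is padded to size $n$ with queries on which every hypothesis predicts $0$. Each construction is random, so for every learner some fixed instance is at least as hard as the average.

**Proposition 6.** $R(k,m,n)=\Omega(1+\log_kM)$.

*Proof.* Let $b=5k$ and $L=\lfloor\log_b(M/2)\rfloor$. Every ratio is at least $1$, so it suffices to prove the bound $L/96$ for $L\ge1$.

Choose $\sigma\in\{0,1\}^L$ uniformly. There is a query $Q_v$ for each $v\in\{0,1\}^L$. For $i=0,\dots,L$, there are $b^{L-i}$ hypotheses of *level* $i$. Each predicts $1$ on those $Q_v$ for which $v$ and $\sigma$ share their first $i$ bits, and on one private query. It predicts $0$ elsewhere.

One further hypothesis $h_0$ predicts $0$ everywhere and has prior $1-1/M$. The others share the remaining mass equally. There are at most $2b^L\le M$ hypotheses and at most $2b^L$ queries. Asking $Q_\sigma$, and then the private queries if necessary, shows $\mathrm{OPT}\le2$.

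Let the target be $h_0$, so that all answers are $0$. We disclose a growing prefix of $\sigma$ to the learner, and write $a$ for its length. After the draws of a round, we extend it to the highest level drawn. After a query $Q_v$, we extend it through the first bit in which $v$ and $\sigma$ differ, or to all of $\sigma$ if they are equal. The disclosed bits determine the predictions seen and the hypotheses refuted. The other bits therefore remain uniform.

Consider one of the first $L$ rounds, with $a\le L/2$. No query $Q_v$ has refuted level $a$. Since $b^{L-a}\ge2L$, at least half of that level has survived the private queries. A draw of either kind, given that it is not $h_0$, is uniform on the other survivors. So it has level at least $a+i$ with probability at most $4b^{-i}$.

The draws thus increase $a$ by at most $\sum_{i\ge1}4kb^{-i}\le1$ in expectation. The query increases it by at most $2$ in expectation. Stop the process when $a$ exceeds $L/2$. By Markov's inequality, with probability at least $1/2$ we still have $a\le L/2$ after $\lfloor L/12\rfloor$ rounds, and then the session is not over. As $p(h_0)\ge1/2$, we get $\mathbb ET\ge L/48$. ∎

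This completes the proof of Theorem 1. For all but the smallest $k$, the lower bound does not need a skewed prior.

**Proposition 7.** *If $k\ge\log_2M$, the bound $\Omega(1+\log_kM)$ holds even for complete hypotheses with a uniform prior.*

*Proof.* Choose a prime $q\in[k,2k]$ and the largest even $L$ with $q^{2L}\le M$. We may assume $L\ge16$, since otherwise the bound $1$ suffices. We have $q\ge L\log_2q$, and hence $q>100$.

The hypotheses are the points $h\in\mathbb F_q^L$, in some fixed linear order. Choose a uniform linear map $A:\mathbb F_q^L\to\mathbb F_q^8$ and a uniform function $\tau:\mathbb F_q^8\to\{1,\dots,q^8\}$. Call $\tau(Ah)$ the *tag* of $h$. There are two kinds of queries:

- *Hyperplane queries* ask whether $h$ lies on a given affine hyperplane.
- *Tag queries* ask whether $h$ has a given tag and is at most a given point in the order.

There are at most $q^{L+1}+q^{L+8}\le M$ queries. A tree that knows the instance finds $Ah^*$ with $8q$ hyperplane queries, and then performs binary search with tag queries. So $\mathrm{OPT}\le9q$.

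Let $t=\lfloor qL/100\rfloor$, and let $W$ be the set of points consistent with the hyperplane answers so far. Consider an *ideal game* of $t$ rounds followed by one extra draw. In it, all tag queries are answered $0$. Each draw is uniform on $W$ and is shown with a fresh uniform tag. The target also has a fresh tag, which is not shown.

We claim that in this game the final $W$ has more than $q^8$ points, except with probability $16^{-8}$. The learner can simulate the draws itself. After fixing its randomness, it is a tree of at most $t$ hyperplane queries. Delete the queries whose answers follow from earlier ones, and cut each path at its $(L/2)$-th positive answer. The number of leaves is then at most

$$\sum_{i\le L/2}\binom ti\le(2et/L)^{L/2}\le(q/16)^{L/2}.$$

So the leaves with at most $q^{L/2}$ points have total probability at most $16^{-L/2}$. They include all cut paths, because each positive answer adds an independent linear equation. This proves the claim.

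In the real game, generate $\tau$ lazily and implement the draws by rejection sampling from $W$. The two games can be coupled to coincide unless one of the following happens in the ideal game.

1. Two of the points used, that is, the target and the draws, have the same image under $A$.
2. A draw receives a tag that was named in an earlier query.
3. A query names the tag of the target.

At most $kt+2\le q^3$ points are used, and $t\le q^2$. While $|W|>q^8$, a draw equals a given earlier point with probability at most $q^{-8}$. The map $A$ is independent of the ideal game and merges two distinct points with probability $q^{-8}$. Each comparison with a fresh tag succeeds with probability $q^{-8}$. The three events thus have total probability at most $16^{-8}+q^{-2}+q^{-3}<1/2$.

If none of them occurs, the extra draw is a consistent hypothesis other than the target, so $T>t$. Hence $\mathbb ET\ge qL/200$, and the ratio is at least $L/1800$. ∎

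**Limits of Best-First Subsets and of QSMs.** DUEL departs from common practice in two ways. It samples at random, and it accumulates evidence about individual queries across rounds. We show that reverting to the usual choice in either respect loses the guarantee.

**Proposition 8.** *Let $m\ge4$ and $n=m^2$. For every learner that uses the best-first operator, there is an instance with complete hypotheses on which $\mathrm{OPT}\le\lceil\log_2m\rceil$ and $\mathbb ET\ge m/(16k)$.*

*Proof.* Take hypotheses $h_1,\dots,h_m$ with strictly decreasing priors, all at least $1/(2m)$. For $1\le i<m$, the query $Q_i$ asks whether the index of the target exceeds $i$. Every hypothesis predicts $0$ on all other queries. Permute the names of the queries uniformly. Binary search gives the bound on $\mathrm{OPT}$.

With probability at least $1/4$ the target has index above $m/2$. Assume this. In round $t\le m/(2k)$, disclose the names of $Q_1,\dots,Q_{tk}$, all of which have answer $1$. Call a round *lucky* if the learner asks an undisclosed $Q_i$.

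By induction, until the first lucky round the operator shows in round $t$ only hypotheses of index at most $tk$. These reveal no undisclosed name. Each such round is therefore lucky with probability at most $(m-1)/(m^2-m)=1/m$. With probability at least $1/2$, none of the first $\lfloor m/(2k)\rfloor$ rounds is lucky, and at least $m/2$ hypotheses remain. Hence $\mathbb ET\ge\frac14\cdot\frac12\cdot\frac m{2k}$. ∎

A *QSM learner* scores the unasked queries so that queries with the same partition of the current $V$ receive the same score. It asks a best one, breaking ties uniformly. The scoring function may change between rounds. This covers every measure in [14], including those that satisfy the discrimination preference order defined there.

**Proposition 9.** *Fix an integer $t\ge1$. On pools of size $O(m^{t+2})$, every QSM learner with the random operator has ratio $\Omega(m^{1-1/(t+1)}/k)$, even for complete hypotheses and a uniform prior.*

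*Proof.* Let $s=\lceil4km^{1/(t+1)}\rceil$. We may assume $s\le m$, since otherwise the bound $1$ suffices. Split the $m$ hypotheses into $s$ ordered groups of size at most $2m/s$.

There are $m$ *group queries*, each testing membership in an initial segment of one group. They give $\mathrm{OPT}\le s+\lceil\log_2m\rceil$. In addition, for every set of at most $t$ hypotheses, including the empty set, there are $m^2$ *small queries* that test membership in it.

Consider the run in which every answer is $0$. It is independent of the target, and it can be coupled to agree with the real run until it refutes the target. Look at one of its first $m$ rounds, with at least $m/2$ hypotheses left.

Some group receives more than $t$ draws with probability at most $k^{t+1}(4/s)^t$. If no group does, every group query is tied with at least $m^2-m$ unasked small queries. A group query is then chosen with probability at most $2/m$. So the expected number of hypotheses refuted in the round is at most

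$$t+\frac{2m}s\Bigl(\frac2m+k^{t+1}\Bigl(\frac4s\Bigr)^t\Bigr)=t+\frac4s+\frac m2\Bigl(\frac{4k}s\Bigr)^{t+1}\le t+1.$$

Stop the run when fewer than $m/2$ hypotheses remain. By Markov's inequality, with probability at least $1/2$ this has not happened after $\lfloor m/(4(t+1))\rfloor$ rounds. The target is then among the survivors with probability at least $1/2$. Hence $\mathbb ET\ge m/(16(t+1))$, whereas $\mathrm{OPT}=O(km^{1/(t+1)})$. ∎

## 4 CONCLUSIONS

For polynomial pools, seeing $k$ random hypotheses per query costs a factor $\Theta(1+\log_km)$ over an optimal decision tree. Two hypotheses already give a logarithmic ratio, while a constant ratio requires $m^{\Omega(1)}$ of them. In the worst case, the size of $V$ thus matters much less than how $V$ is sampled and whether the learner remembers which queries separated earlier samples.

These bounds do not contradict the good performance of best-first subsets on many real diagnosis problems [15]. They also count queries only. Exact sampling can be expensive, and our learner for large $k$ takes exponential time. Tolerance to approximate samplers and the exact dependence on superpolynomial pool sizes remain open.
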